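# A SHORT PROOF OF THE LIMIT THEOREM FOR LOOK-AHEAD DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong law and functional central limit theorem of Henderson and Glynn (2001) for the look-ahead estimator of a stationary density. The hypotheses are theirs: a transition density, geometric drift towards a set with an $m$-step minorization, and a bound on the transition density, at the points of interest, by the square root of the Lyapunov function. Every $m$ and every initial distribution are allowed, as are periodic chains. One geometric series, built from a mixture of the one-step and $m$-step kernels, yields both the stationary distribution and a solution of Poisson's equation. No theory of Harris chains is used.

*MSC subject classification.* Primary: 60J22; secondary: 60F17.
*Key words.* Markov chain, density estimator, Poisson's equation, functional central limit theorem.

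## 1. Introduction.

The stationary density of a Markov chain is seldom known in closed form, even when its transition density $p(x,y)$ is. In that situation one can simulate the chain $X=(X(n):n\ge0)$ and average $p(X(i),y)$ along the path. This is the look-ahead estimator of Henderson and Glynn (2001).

We will be concerned with their Theorem 3, which justifies the method in steady state. Under drift, minorization and growth conditions, it says that the estimator is strongly consistent and obeys a functional central limit theorem (FCLT). The error is therefore of order $n^{-1/2}$, whatever the dimension of the state space. Their proof appeals to four results in Chapter 17 of Meyn and Tweedie (1993), and these rest on the theory of irreducibility, splitting, petite sets and regularity developed earlier in that book.

The main difficulty is to solve Poisson's equation when the minorization involves $m>1$ steps. For $m=1$ one can sum the powers of a residual kernel; see Nummelin (1984) and Hervé and Ledoux (2023, 2025). For general $m$, Glynn and Meyn (1996) sample the chain at geometric times, within the theory of irreducible chains. Hervé and Ledoux (2025) pass to the $m$-step chain, which calls for aperiodicity and a drift condition for that chain; see Remark 2.4 of Glynn et al. (2025). Glynn et al. (2025) treat all $m$ by splitting and renewal equations, with a separate argument for periodic chains. The last three papers allow weaker drift conditions than we do, and the last two aim at good explicit constants, which we do not.

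There are also short proofs of related ergodic theorems. Hairer and Mattingly (2011) need a one-step minorization on a large sublevel set of the Lyapunov function. To reach that hypothesis from weaker ones, one returns to petite sets, as in Attali (2026). Forré (2026) proves a strong law without splitting, but takes the stationary distribution as given and does not obtain a CLT.

The proof given here is simpler than these routes to the theorem in several respects.

(1) General $m$ is reduced to $m=1$ by one inequality, with no change in the small set or the Lyapunov function.

(2) Irreducibility, return times, splitting, coupling and renewal theory do not appear, and periodic chains need no separate treatment.

(3) Poisson's equation is solved first. Stationarity, uniqueness and ergodicity are then read off from its solution.

(4) The only limit theorems quoted are Birkhoff's theorem and the martingale FCLT. Neither concerns Markov chains, and the original proof depends on both.

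The idea is easy to describe. The transition kernel $P$ drifts towards a set $B$, while it is $P^m$ that is minorized on $B$. We want one kernel with both properties, and we take
$$Q\triangleq(1-\epsilon)P+\epsilon P^m .$$
Any $\epsilon>0$ gives $Q$ a one-step minorization on $B$. A small $\epsilon$ leaves most of the drift intact. Finally,
$$I-Q=(I-P)\bigl(I+\epsilon P+\cdots+\epsilon P^{m-1}\bigr),$$
so a solution of Poisson's equation for $Q$ gives one for $P$.

The kernel $Q$ is a sampled kernel in the sense of Meyn and Tweedie (1993, §5.5), and its closest precursor is the geometric sampling of Glynn and Meyn (1996). We have not seen this two-point choice used for the purpose. The other devices are known, and are credited in Remarks 1, 2 and 5.

In §2 we solve Poisson's equation, and in §3 we deduce the theorem. These two sections contain the whole proof. In §4 we note that the same strong law gives global convergence of the estimator, and §5 concludes.

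## 2. Solving Poisson's equation with one geometric series.

Let $X$ be a time-homogeneous Markov chain with transition kernel $P$ on a measurable space $S$. All sets and functions are taken to be measurable. For a kernel $R$, a function $f$ and a measure $\nu$, we write $Rf(x)=\int R(x,dz)f(z)$, $\nu R=\int\nu(dx)R(x,\cdot)$ and $\nu f=\int f\,d\nu$. The indicator of a set $B$ is $I_B$.

The following condition is Assumption 3 of Henderson and Glynn (2001).

**ASSUMPTION 1.** *For some set $B\subseteq S$, constants $a,b,\lambda>0$, integer $m\ge1$, probability measure $\varphi$ and function $V:S\to[1,\infty)$,*

(i) $P^m(x,\cdot)\ge\lambda\varphi(\cdot)$ *for all* $x\in B$;

(ii) $PV\le(1-a)V+bI_B$ *on* $S$.

Decreasing $a$ preserves (ii), so we take $a<1$. Put $L\triangleq1+b/a$. Iterating (ii) gives
$$P^kV\le(1-a)^kV+b/a\le LV,\qquad k\ge0, \tag{1}$$
and so $P^k(V^{1/2})\le(LV)^{1/2}$ by Jensen's inequality. The set $B$ is not empty, for otherwise $1\le P^kV\le(1-a)^kV\to0$. Applying (i) at a point $x\in B$ shows that $\varphi V\le P^mV(x)/\lambda<\infty$.

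**PROPOSITION 1.** *Under Assumption 1, there are a probability measure $\pi$ with $\pi V<\infty$ and a constant $C$ with the following property. For each $f$ with $|f|\le V^{1/2}$, there is a function $g$ such that*
$$g-Pg=f-\pi f\quad\text{and}\quad |g|\le CV^{1/2}\quad\text{on } S. \tag{2}$$

**PROOF.** Let $\epsilon\triangleq a/(2L)$ and $Q\triangleq(1-\epsilon)P+\epsilon P^m$. By (ii) and (1),
$$QV\le PV+\epsilon LV\le(1-a/2)V+bI_B. \tag{3}$$
By (i),
$$K(x,\cdot)\triangleq Q(x,\cdot)-\epsilon\lambda I_B(x)\varphi(\cdot)$$
is a nonnegative kernel, with total mass $K1=1-\epsilon\lambda I_B$. Put $c\triangleq b/(\epsilon\lambda)$ and $U\triangleq V+c$. The mass lost on $B$ cancels the last term of (3), and so
$$KU\le QV+c-bI_B\le U-\tfrac a2V\le\rho^2U,\qquad \rho\triangleq\Bigl(1-\frac{a}{2(1+c)}\Bigr)^{1/2}<1,$$
where we used $V\ge U/(1+c)$. Since $K1\le1$, the Cauchy–Schwarz inequality gives $K(U^{1/2})\le\rho\,U^{1/2}$. Hence the kernel $G\triangleq\sum_{n\ge0}K^n$ satisfies
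$$GU\le\frac{U}{1-\rho^2},\qquad G(U^{1/2})\le\frac{U^{1/2}}{1-\rho}. \tag{4}$$
As $\varphi U<\infty$, we have $1\le\varphi G1\le\varphi GU<\infty$. Therefore
$$\pi\triangleq\varphi G/(\varphi G1)$$
is a probability measure with $\pi V<\infty$.

Now let $|f|\le V^{1/2}$ and $u\triangleq G(f-\pi f)$. By (4), the series converges absolutely and $|u|\le C_0V^{1/2}$, where $C_0\triangleq(1+\pi(V^{1/2}))(1+c)^{1/2}/(1-\rho)$. The definition of $\pi$ gives $\varphi u=0$, so that $Qu=Ku$. Thus
$$u-Qu=u-Ku=f-\pi f .$$
Set $g\triangleq u+\epsilon\sum_{j=1}^{m-1}P^ju$. By (1), $|g|\le CV^{1/2}$ with $C\triangleq C_0(1+\epsilon mL^{1/2})$. The sum telescopes, leaving
$$g-Pg=u-Pu+\epsilon(Pu-P^mu)=u-Qu=f-\pi f .\qquad\square$$

**REMARK 1.** Residual kernels such as $K$, and the formula for $\pi$, come from the one-step theory of Nummelin (1984); see also Hervé and Ledoux (2023). Combining $V$ with a constant to obtain a strict contraction is familiar from Hairer and Mattingly (2011). Inequality (3) is what makes these devices available for every $m$.

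**EXAMPLE 1.** One cannot simply replace $Q$ by $P^m$. Let $X$ alternate between the states 0 and 1. Assumption 1 holds with $B=\{0\}$, $m=2$, $\lambda=1$, $\varphi=\delta_0$, $V(x)=1+x$, $a=1/2$ and $b=3/2$. But $P^2$ is the identity, and has no drift towards $B$. The example also shows that Assumption 1 does not make $P^n$ converge.

## 3. Deriving limit theorems for the steady-state density estimator.

We now draw the consequences of (2). Let $\mathbb P_\mu$ and $\mathbb E_\mu$ denote probability and expectation on path space when $X(0)$ has law $\mu$, and write $\mathbb P_x$ and $\mathbb E_x$ when $X(0)=x$. Let $\mathcal F_n\triangleq\sigma(X(0),\dots,X(n))$.

We will use two classical results. The first is Birkhoff's theorem (Durrett 2019, Theorem 6.2.1). If a sequence is stationary, and each shift-invariant event has probability 0 or 1, then the averages of any integrable function of the sequence converge a.s. to its mean.

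The second is the martingale FCLT (Jacod and Shiryaev 2003, Theorem VIII.3.33). Let $(D_k:k\ge1)$ be square-integrable martingale differences in $\mathbb R^d$, and let $\Sigma$ be a deterministic matrix. Suppose that for all $t,\delta>0$,
$$\frac1n\sum_{k\le nt}\mathbb E\bigl[D_kD_k^T\mid\mathcal F_{k-1}\bigr]\to t\Sigma,\qquad
\frac1n\sum_{k\le nt}\mathbb E\bigl[|D_k|^2;\,|D_k|>\delta n^{1/2}\mid\mathcal F_{k-1}\bigr]\to0 \tag{5}$$
in probability. Then $n^{-1/2}\sum_{k\le nt}D_k\Rightarrow\Sigma^{1/2}Z(t)$ in $D[0,\infty)$. Here $Z$ is standard Brownian motion in $\mathbb R^d$, and $\Sigma$ may be singular.

**PROPOSITION 2.** *Under Assumption 1, $\pi$ is the unique stationary distribution of $X$. For every $\pi$-integrable $f:S\to\mathbb R$ and every initial distribution $\mu$,*
$$\frac1n\sum_{i=0}^{n-1}f(X(i))\to\pi f\qquad\mathbb P_\mu\text{-a.s.} \tag{6}$$

**PROOF.** Suppose first that $|f|\le1$. By (2) and (1), at every point of $S$,
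$$\frac1n\sum_{k=0}^{n-1}P^kf=\pi f+\frac{g-P^ng}{n}\to\pi f. \tag{7}$$
Replacing $f$ by $Pf$ changes the left side by at most $2/n$. So $\pi Pf=\pi f$, and $\pi$ is stationary. Integrating (7) against any stationary distribution $\nu$ gives $\nu f=\pi f$, which proves uniqueness.

Let $A$ be a shift-invariant event, and put $h(x)\triangleq\mathbb P_x(A)$. The Markov property gives $Ph=h$, so $h$ is constant by (7). It also gives $\mathbb P_\pi(A\mid\mathcal F_n)=h(X(n))$. Under $\mathbb P_\pi$, then, $A$ is independent of every $\mathcal F_n$, and hence of itself. So $\mathbb P_\pi(A)$ is 0 or 1, and Birkhoff's theorem yields (6) for $\mu=\pi$. The event on which (6) holds is itself shift-invariant. Its function $h$ is therefore identically 1, and (6) holds for every $\mu$. $\square$

To speak of densities we need one more condition, the time-homogeneous form of Assumption 1 of Henderson and Glynn (2001).

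**ASSUMPTION 2.** *There are a $\sigma$-finite measure $\gamma$ and a jointly measurable $p:S\times S\to[0,\infty)$ with $P(x,dy)=p(x,y)\gamma(dy)$ for all $x\in S$.*

Since $\pi=\pi P$, Tonelli's theorem shows that $\pi$ has a $\gamma$-density. This density and its look-ahead estimator are
$$\pi(y)\triangleq\int_S\pi(dx)\,p(x,y),\qquad \pi_n(y)\triangleq\frac1n\sum_{i=0}^{n-1}p(X(i),y).$$
We set $\pi_0(y)\triangleq0$; the choice is immaterial. Given $y_1,\dots,y_d\in S$, let $\vec\pi$ and $\vec\pi_n$ be the vectors with components $\pi(y_j)$ and $\pi_n(y_j)$.

**THEOREM 3** (Henderson and Glynn 2001). *Let Assumptions 1 and 2 hold, and let $p(\cdot,y_j)\le V^{1/2}$ for $1\le j\le d$. Then there is a symmetric nonnegative definite matrix $\Sigma$ such that, for every initial distribution, $\vec\pi_n\to\vec\pi$ a.s. and*
$$n^{1/2}t\,(\vec\pi_{\lfloor nt\rfloor}-\vec\pi)\Rightarrow\Sigma^{1/2}Z(t)\quad\text{in }D[0,\infty), \tag{8}$$
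*as $n\to\infty$.*

**PROOF.** The strong law is (6) applied to the functions $p(\cdot,y_j)$, which are integrable because $\pi V<\infty$. It suffices to prove (8) under each $\mathbb P_x$. The general case then follows by integrating over $x$ and using bounded convergence.

Let $g:S\to\mathbb R^d$ have as its $j$th component the solution of (2) for $f=p(\cdot,y_j)$. Put $D_k\triangleq g(X(k))-Pg(X(k-1))$. Since $|g|^2\le dC^2V$, (1) shows that the $D_k$ are square-integrable martingale differences. Summing (2) along the path gives
$$k(\vec\pi_k-\vec\pi)=\sum_{i=1}^kD_i+g(X(0))-g(X(k)),\qquad k\ge0. \tag{9}$$

To check (5), define
$$v(z)\triangleq\mathbb E_z[D_1D_1^T],\qquad w_r(z)\triangleq\mathbb E_z\bigl[|D_1|^2;\,|D_1|>r\bigr].$$
Both $w_r$ and the entries of $v$ are bounded in absolute value by $P|g|^2\le dC^2LV$, so (6) applies to them. The first expression in (5) is $n^{-1}\sum_{k\le nt}v(X(k-1))$. It converges a.s. to $t\Sigma$, where $\Sigma\triangleq\mathbb E_\pi[D_1D_1^T]$ is symmetric and nonnegative definite. For any fixed $r$, the second expression is eventually at most $n^{-1}\sum_{k\le nt}w_r(X(k-1))$, which converges a.s. to $t\,\pi w_r$. Since $\pi w_r\to0$ as $r\to\infty$ by dominated convergence, (5) holds.

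It remains to compare the left side of (8) with the martingale. For $k=\lfloor nt\rfloor$, (9) gives
$$\Bigl|\,n^{1/2}t(\vec\pi_k-\vec\pi)-n^{-1/2}\sum_{i=1}^kD_i\Bigr|\le n^{-1/2}\bigl(|\vec\pi_k-\vec\pi|+|g(X(0))|+|g(X(k))|\bigr). \tag{10}$$
The sequence $(\vec\pi_k)$ converges, and so is bounded, a.s. By (6), the averages of $|g(X(k))|^2$ converge to a finite limit, which forces $|g(X(k))|^2/k\to0$ a.s. Hence the right side of (10) tends to zero a.s., uniformly for $t$ in bounded intervals. The martingale FCLT now yields (8). $\square$

**REMARK 2.** The decomposition (9) goes back to Gordin and Lifšic (1978) and Maigret (1978). The use of harmonic functions to extend Birkhoff's theorem to all starting points follows Meyn and Tweedie (1993, §17.1). There the constancy of bounded harmonic functions is derived from Harris recurrence, whereas here it is immediate from (7).

**REMARK 3.** By (6), $\pi_n(y)\to\pi(y)$ a.s. at every $y$ with $\pi(y)<\infty$. The growth condition on $p(\cdot,y)$ is needed only for the rate.

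**REMARK 4.** The proof also gives a bound for finite $n$. Take $d=1$ and $p(\cdot,y)\le V^{1/2}$. By (1), each $D_i$ and each $g(X(i))$ has second moment at most $C^2LV(x)$ under $\mathbb P_x$. The $D_i$ are orthogonal, so (9) gives
$$\mathbb E_x(\pi_n(y)-\pi(y))^2\le 9C^2LV(x)/n,\qquad n\ge1.$$
Integrating (ii) against $\pi$ shows that $\pi V\le b/a$. Thus $C$ can be bounded in terms of $a$, $b$, $\lambda$ and $m$ alone.

## 4. Global convergence of the steady-state density estimator.

Theorem 3 concerns finitely many points. Henderson and Glynn (2001) also study the estimator as a whole function, and their results on $L^q$ and uniform convergence in steady state follow quickly from (6). As they do for this purpose, we now take $S$ to be a complete separable metric space with its Borel sets.

**COROLLARY 4.** *Let Assumptions 1 and 2 hold, and let the initial distribution be arbitrary.*

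(a) *If $1\le q<\infty$ and $\int p(x,y)^q\gamma(dy)\le V(x)$ for all $x$, then $\int|\pi_n(y)-\pi(y)|^q\gamma(dy)\to0$ a.s.*

(b) *If $p$ is bounded and continuous, then $\sup_{y\in H}|\pi_n(y)-\pi(y)|\to0$ a.s. for each compact $H$.*

(c) *If $p$ is bounded and uniformly continuous, then $\sup_{y\in S}|\pi_n(y)-\pi(y)|\to0$ a.s.*

**PROOF.** Regard $\Phi(x)\triangleq p(x,\cdot)$ as an element of $L^q(\gamma)$, $C(H)$ or $C_b(S)$, respectively. In (a), $L^q(\gamma)$ is separable and $\Phi$ is weakly measurable by Fubini's theorem. In (b) and (c), $\Phi$ is continuous on the separable space $S$. In each case, therefore, $\Phi$ is strongly measurable, and $\pi\|\Phi\|<\infty$. Its Bochner integral is $\pi(\cdot)$, by Fubini's theorem in (a) and by evaluation at points in (b) and (c).

Given $\delta>0$, choose a measurable $\Psi$ with finitely many values such that $\pi\|\Phi-\Psi\|<\delta$. Apply (6) to the indicators of the level sets of $\Psi$, and to $\|\Phi-\Psi\|$. This gives $\limsup_n\|\pi_n(\cdot)-\pi(\cdot)\|\le2\delta$ a.s. Now let $\delta\to0$ along a sequence. $\square$

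**REMARK 5.** Parts (a), (b) and (c) contain Theorems 5, 6 and 7 of Henderson and Glynn (2001). Part (a) has almost sure convergence from any start in place of convergence in probability, and (c) omits their hypothesis that $p(x,\cdot)$ vanish at infinity. The argument is the standard one for strong laws in Banach spaces (Mourier 1953). For earlier function-space limit theory for look-ahead estimators, including $L^1$ consistency, see Stachurski and Martin (2008) and Braun et al. (2012).

## 5. Conclusions.

We have proved the steady-state limit theorem for look-ahead estimators, under its original hypotheses, from one geometric series and two classical limit theorems. The step that removes the general theory is (3): a small admixture of $P^m$ supplies a one-step minorization and costs at most half of the drift.

That step is not tied to geometric drift. Suppose that $PV\le V-F+bI_B$, with $V\ge0$ finite and $F\ge1$. Then $P^mV\le V+mb$, and the choice $\epsilon=1/(2+2mb)$ gives $QV\le V-F/2+bI_B$.

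Two questions suggest themselves.

(1) Can the mixture be used to shorten other parts of the theory of subgeometric chains in which $m>1$ causes difficulty?

(2) Can the weight $\epsilon$ and the estimates be tuned to give constants that compete with those of Glynn et al. (2025)?
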